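\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SSS}{\mathscr{S}}
\newcommand{\TTT}{\mathscr{T}}
\newcommand{\vc}[1]{{\boldsymbol #1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Supp}{Supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theirthm}{Theorem}
\renewcommand{\thetheirthm}{\Alph{theirthm}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title[The Parisi and Crisanti--Sommers formulas]{A short proof that the Parisi and Crisanti--Sommers formulas agree for convex multi-species spherical spin glasses}
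\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limiting free energy of a multi-species spherical spin glass with convex covariance function is the infimum of a Parisi functional. Bates and Sohn showed that the Crisanti--Sommers functional has the same infimum, and that it has the same minimizers if the Hessian of the covariance is positive definite away from the origin. We prove their theorem from one calculus identity, which writes the gap between the two functionals as a difference of two nonnegative terms. Each term is removed by an explicit substitution. The proof uses no discretization, no perturbation of the order parameter, and no Legendre transform.

A separate short computation, which needs no convexity, recovers their identity for Crisanti--Sommers minimizers and their criterion for simultaneous symmetry breaking.
\end{abstract}

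\maketitle
\tableofcontents

\section{Introduction and background}

Two variational formulas describe the free energy of a spherical spin glass. The Parisi formula is the one produced by interpolation and the cavity method \cite{talagrand06,chen13}, and it carries a Lagrange multiplier for the spherical constraint. The Crisanti--Sommers (C--S) formula \cite{crisanti-sommers92} has no multiplier and is better suited to computation. The two functionals are different, so the equality of their infima requires proof.

Talagrand \cite[Sec.~4]{talagrand06} gave a proof for one species by matching critical points, and Ko \cite{ko19} extended the method to vector spins. Bates and Sohn established the Parisi formula for convex multi-species models in \cite{bates-sohn22I}. The central result of their second paper \cite[Thm.~2.2]{bates-sohn22II} is that the two infima agree for these models, as do the minimizers under a positive definiteness assumption. Their proof constructs minimizers by discretization and compactness, and derives an identity for each kind of minimizer by perturbation. It then compares the functionals on each gap in the support of the overlap measure. A final approximation, which invokes the Parisi formula itself, passes from strictly convex to convex models.

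Chen, Issa, and Mourrat \cite{chen-issa-mourrat26} recently explained the equality of infima by convex duality, and theirs is the simplest earlier proof known to us. They identify the Parisi formula with a Hopf--Lax formula (their Proposition~4.1), the Hopf--Lax formula with a Hopf formula (Theorem~2.6), and the Hopf formula with the C--S formula (Theorem~2.3). The second link rests on the convexity of the cascade transform on a cone of increasing paths, proved in \cite[Sec.~2.3]{chen-mourrat26}. The third rests on a computation of the convex conjugate of that transform. These two papers also establish results that we do not address, including uniqueness of the optimizer and validity of the C--S formula for non-convex models.

Here we compare the Parisi functional $A$ and the C--S functional $B$ directly. We evaluate them at \textit{two different} monotone maps $\Phi$ and $X$, using the same measure $\zeta$. For an explicit multiplier $\vc b$, integration by parts gives
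\begin{equation}\label{preview}
2A(\zeta,\Phi,\vc b)-2B(\zeta,X)
=\int E(X,\Phi)\,\dd\zeta-\sum_{s}\lambda^s\int_0^1\frac{f\big(w^s(Q(z))\big)}{z^2}\,\dd z .
\end{equation}
In this formula, $E$ is the height of the covariance function above its tangent plane, $Q$ is the quantile function of $\zeta$, each $w^s$ is an explicit positive function, and $f(w)=w-1-\log w\ge0$. Choosing $X=\Phi$ removes the first term and gives $\inf A\le\inf B$. Choosing $X$ so that $w^s\equiv1$ removes the second term, and gives $\inf A\ge\inf B$ for convex models. The statement about minimizers is the case of equality. We never need to know that minimizers exist, that either functional is continuous in the order parameter, or that the cascade transform is convex.

Several ingredients have earlier sources. The duality underlying \eqref{preview} is that of \cite{chen-issa-mourrat26}: with its last term dropped, \eqref{preview} amounts to the Fenchel--Young inequality for their conjugate pair. Using the equality cases of two such inequalities in turn is the usual proof of Toland--Singer duality \cite{toland78,singer79}. The relation $w^s=1$, imposed on the support of $\zeta$, is the matching condition of \cite[Lem.~5.1]{bates-sohn22II}, which follows \cite{talagrand06}. The map $\phi$ in Lemma~\ref{multiplier_lemma} and the reparameterization in Lemma~\ref{reparam_lemma} appear in \cite[Sec.~4.1]{bates-sohn22II}, where they are used to build a perturbation. Our treatment of the equation for $\vc b$ is as in \cite[Lem.~2.4]{chen-mourrat26}. What we contribute is the direct calculation \eqref{preview}, whose remainder has a visible sign and so replaces both the analysis of minimizers and the convex analysis on path space.

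The remaining sections are arranged as follows.
\begin{itemize}
\item Sections~\ref{setting_sec} and~\ref{parisi_sec} recall the model and the Parisi functional, in the notation of \cite{bates-sohn22II}.
\item Section~\ref{cs_sec} states the main result, Theorem~\ref{main_thm}. Sections~\ref{rsb_sec} and~\ref{identities_sec} state the results on symmetry breaking and minimizers. All of these statements are due to Bates and Sohn.
\item Section~\ref{main_proof} contains the whole proof of Theorem~\ref{main_thm}. It quotes no result from the spin glass literature.
\item Section~\ref{identities_proof} proves the results on minimizers. It is not needed for Theorem~\ref{main_thm}.
\end{itemize}

\subsection{The setting}\label{setting_sec}
Fix a finite set $\SSS$ of species. For each $N$, species $s$ has $N^s$ coordinates, where $\sum_sN^s=N$ and
\begin{equation}\tag{H1}\label{H1}
N^s/N\to\lambda^s\in(0,1]\quad\text{as $N\to\infty$}.
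\end{equation}
Throughout, the $\lambda^s$ are positive and sum to $1$. A configuration $\sigma=(\sigma(s))_{s\in\SSS}$ belongs to the product $\T_N$ of the spheres $\{\sigma(s)\in\R^{N^s}:\|\sigma(s)\|_2^2=N^s\}$. The covariance function is a power series with nonnegative coefficients,
\[
\xi(\vc q)=\sum_{p\ge1}\ \sum_{s_1,\dots,s_p\in\SSS}a_{s_1,\dots,s_p}\,q^{s_1}\cdots q^{s_p},
\]
and we assume that
\begin{equation}\tag{H2}\label{H2}
\xi\big((1+\eps)\vc1\big)<\infty\quad\text{for some $\eps>0$}.
\end{equation}
The Hamiltonian $H_N$ is the centered Gaussian process on $\T_N$ with $\E[H_N(\sigma^1)H_N(\sigma^2)]=N\xi(\vc R)$, where $R^s=\langle\sigma^1(s),\sigma^2(s)\rangle/N^s$. With external fields $h_s\in\R$ and the uniform probability measure $\dd\sigma$, the free energy is
\[
F_N\coloneqq\frac1N\log\int_{\T_N}\exp\Big(H_N(\sigma)+\sum_{s\in\SSS}h_s\langle\sigma(s),\vc1\rangle\Big)\,\dd\sigma .
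\]
There are two convexity hypotheses, of which the second implies the first by continuity:
\begin{align}
\nabla^2\xi(\vc q)&\ \text{is positive semidefinite for all $\vc q\in[0,1]^\SSS$},\tag{H3}\label{H3}\\
\nabla^2\xi(\vc q)&\ \text{is positive definite for all $\vc q\in[0,1]^\SSS\setminus\{\vc0\}$}.\tag{H3$'$}\label{H3p}
\end{align}
We write
\[
\xi^s\coloneqq\frac1{\lambda^s}\frac{\partial\xi}{\partial q^s},\qquad
\theta(\vc q)\coloneqq\vc q\cdot\nabla\xi(\vc q)-\xi(\vc q).
\]
On $[0,1]^\SSS$, each $\xi^s$ is smooth, nonnegative, and non-decreasing in every coordinate.

\subsection{The Parisi formula}\label{parisi_sec}

\begin{defn}
A pair $(\zeta,\Phi)$ is \textit{admissible} if $\zeta$ is a Borel probability measure on $[0,1]$, and $\Phi\colon[0,1]\to[0,1]^\SSS$ has continuous non-decreasing coordinates with $\sum_s\lambda^s\Phi^s(q)=q$ for every $q$.
\end{defn}

Admissibility implies that $\Phi(0)=\vc0$, that $\Phi(1)=\vc1$, and that $\Phi^s$ is $(1/\lambda^s)$-Lipschitz. Identities involving derivatives of Lipschitz functions are meant almost everywhere. Set
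\[
m(q)\coloneqq\zeta([0,q]),\qquad q_*\coloneqq\max\Supp(\zeta),\qquad
d^s(q)\coloneqq\int_q^1m(u)(\xi^s\circ\Phi)'(u)\,\dd u .
\]
For $\vc b\in\R^\SSS$ such that $b^s>d^s(0)$ for all $s$, the \textit{Parisi functional} is
\begin{equation}\label{A_def}
\begin{split}
A(\zeta,\Phi,\vc b)\coloneqq{}&\sum_{s\in\SSS}\frac{\lambda^s}2\Big[\frac{h_s^2+\xi^s(\vc0)}{b^s-d^s(0)}+b^s-1-\log b^s+\int_0^1\frac{(\xi^s\circ\Phi)'(q)}{b^s-d^s(q)}\,\dd q\Big]\\
&-\frac12\int_0^1m(q)(\theta\circ\Phi)'(q)\,\dd q .
\end{split}
\end{equation}
We write $\inf A$ for its infimum over all admissible pairs and all such $\vc b$. The next theorem is used only in Corollary~\ref{cs_cor}.

\begin{theirthm}[{Parisi formula, \cite[Thm.~1.3 and Rmk.~1.4]{bates-sohn22I}}]\label{parisi_thm}
Under \eqref{H1}, \eqref{H2}, and \eqref{H3}, we have $F_N\to\inf A$ almost surely.
\end{theirthm}

\section{Main results}

\subsection{The Crisanti--Sommers formula}\label{cs_sec}
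Let $(\zeta,\Phi)$ be admissible, and put $\Delta^s(q)\coloneqq\int_q^1m(u)(\Phi^s)'(u)\,\dd u$. If
\begin{equation}\label{gap}
\Phi^s(q_*)<1\quad\text{for all $s\in\SSS$},
\end{equation}
then the \textit{Crisanti--Sommers functional} is
\begin{equation}\label{B_def}
\begin{split}
B(\zeta,\Phi)\coloneqq{}&\sum_{s\in\SSS}\frac{\lambda^s}2\Big[h_s^2\Delta^s(0)+\int_0^{q_*}\frac{(\Phi^s)'(q)}{\Delta^s(q)}\,\dd q+\log\Delta^s(q_*)\Big]\\
&+\frac12\int_0^1m(q)(\xi\circ\Phi)'(q)\,\dd q .
\end{split}
\end{equation}
If \eqref{gap} fails, then $B(\zeta,\Phi)\coloneqq\infty$. We write $\inf B$ for the infimum over admissible pairs. In \cite{bates-sohn22II}, $q_*$ may be replaced by any larger point satisfying \eqref{gap}. This gives the same value, because $\Delta^s=1-\Phi^s$ on $[q_*,1]$.

\begin{thm}[{\cite[Thm.~2.2]{bates-sohn22II}}]\label{main_thm}
Under \eqref{H2} and \eqref{H3}, we have
\[
\inf A=\inf B .
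\]
If \eqref{H3p} also holds, then for every admissible pair $(\zeta,\Phi)$,
\[
A(\zeta,\Phi,\vc b)=\inf A\ \text{ for some $\vc b$}\quad\iff\quad B(\zeta,\Phi)=\inf B .
\]
\end{thm}

Combining this with Theorem~\ref{parisi_thm} gives the second formula for the free energy.

\begin{cor}[Crisanti--Sommers formula]\label{cs_cor}
Under \eqref{H1}, \eqref{H2}, and \eqref{H3}, we have $F_N\to\inf B$ almost surely.
\end{cor}

\subsection{Simultaneous symmetry breaking}\label{rsb_sec}
Bates and Sohn also showed that suitably coupled species have the same level of replica symmetry breaking. See \cite{chen-mourrat24} for a counterpart in vector spin models.

\begin{defn}
For nonempty $\TTT\subset\SSS$, an admissible pair $(\zeta,\Phi)$ is \textit{$\TTT$-simultaneous} if, for any $q_0<q_1$ in $\Supp(\zeta)$, the inequality $\Phi^t(q_0)<\Phi^t(q_1)$ holds either for all $t\in\TTT$ or for none.
\end{defn}

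Let $\SSS_{\mathrm{ext}}\coloneqq\{r\in\SSS:h_r\neq0\}$. Every pair is $\{t\}$-simultaneous, so the next theorem includes the criterion for two species.

\begin{thm}[{\cite[Thms.~2.7 and 2.9]{bates-sohn22II}}]\label{rsb_thm}
Assume \eqref{H2}. Let $(\zeta,\Phi)$ be a $\TTT$-simultaneous minimizer of $B$, and let $s\in\SSS$. Suppose that
\[
\max_{t\in\TTT}\frac{\partial\xi^s}{\partial q^t}(\Phi(q))>0
\]
at every $q\in\Supp(\zeta)$ such that $\Phi^s(q)\vee\min_{t\in\TTT}\Phi^t(q)>0$ and $\Phi^r(q)>0$ for all $r\in\SSS_{\mathrm{ext}}$. Then $(\zeta,\Phi)$ is $(\TTT\cup\{s\})$-simultaneous.
\end{thm}

\subsection{Identities satisfied by minimizers}\label{identities_sec}
In \cite[Thms.~2.12 and 2.13]{bates-sohn22II}, the following identities are the main input to Theorem~\ref{main_thm}. Here they are proved afterward. For a triple $(\zeta,\Phi,\vc b)$, define
\begin{equation}\label{phi_def}
\phi^s(q)\coloneqq\frac{h_s^2+\xi^s(\vc0)}{(b^s-d^s(0))^2}+\int_0^q\frac{(\xi^s\circ\Phi)'(u)}{(b^s-d^s(u))^2}\,\dd u .
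\end{equation}

\begin{thm}\label{parisi_min_thm}
Assume \eqref{H2}. Every minimizer of $A$ satisfies $\phi^s(1)=1-1/b^s$ for all $s\in\SSS$. Under \eqref{H3}, a minimizer exists. Under \eqref{H3p}, every minimizer satisfies $\phi=\Phi$ on $\Supp(\zeta)$.
\end{thm}

The existence of a minimizer of $A$ is proved in \cite{bates-sohn22II} without \eqref{H3}; we neither use nor reprove that extension.

\begin{thm}\label{cs_min_thm}
Assume \eqref{H2}. Then $B$ has a minimizer, and every minimizer satisfies
\begin{equation}\label{cs_identity}
h_s^2+\xi^s(\Phi(q))=\int_0^q\frac{(\Phi^s)'(u)}{\Delta^s(u)^2}\,\dd u\quad\text{for all $q\in\Supp(\zeta)$ and $s\in\SSS$}.
\end{equation}
\end{thm}

Theorem~\ref{rsb_thm} follows from \eqref{cs_identity} by the argument of \cite{bates-sohn22II}, which we include for completeness.

\begin{proof}[Proof of Theorem~\ref{rsb_thm}]
Fix $q_0<q_1$ in $\Supp(\zeta)$, and say that species $r$ \textit{moves} if $\Phi^r(q_0)<\Phi^r(q_1)$. Suppose some member of $\TTT\cup\{s\}$ moves. Then $s$ moves or all of $\TTT$ moves, so $\Phi^s(q_1)\vee\min_{t\in\TTT}\Phi^t(q_1)>0$. By \eqref{cs_identity}, we also have $\Phi^r(q_1)>0$ for $r\in\SSS_{\mathrm{ext}}$. Hence there is $t\in\TTT$ such that $\partial^2\xi/\partial q^s\partial q^t$ is positive at $\Phi(q_1)$.

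If $t$ moves, this positivity and the monotonicity of $\xi^s$ give $\xi^s(\Phi(q_0))<\xi^s(\Phi(q_1))$, and so $s$ moves by \eqref{cs_identity}. In the same way, if $s$ moves then $t$ moves. Thus all of $\TTT\cup\{s\}$ moves.
\end{proof}

\section{Proof of Crisanti--Sommers formula}\label{main_proof}

Throughout this section we assume \eqref{H2} and fix an admissible pair $(\zeta,\Phi)$.

\subsection{Rewriting the functionals}
If $r\in[q_*,1]$ and $g$ is Lipschitz on $[0,r]$, then Fubini's theorem gives
\begin{equation}\label{ibp}
\int_q^rm(u)g'(u)\,\dd u=g(r)-\int g(q\vee u)\,\zeta(\dd u),\qquad q\in[0,r].
\end{equation}
We abbreviate $g(q_*)$ to $g_*$, and set
\[
\xi_h(\vc q)\coloneqq\xi(\vc q)+\sum_s\lambda^sh_s^2q^s,\qquad
y^s\coloneqq h_s^2+\xi^s\circ\Phi,\qquad D^s\coloneqq b^s-d^s .
\]
Thus $y^s$ is nonnegative, non-decreasing, and Lipschitz, while $D^s>0$ and $(D^s)'=m\,(y^s)'$.

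Since $m=1$ on $[q_*,1]$, we have $b^s=D^s_*+y^s(1)-y^s_*$ and $\int_{q_*}^1(y^s)'/D^s\,\dd q=\log(b^s/D^s_*)$. The bracket in \eqref{A_def} is therefore $P^s+y^s(1)$, where
\begin{equation}\label{P_def}
P^s\coloneqq\frac{y^s(0)}{D^s(0)}+\int_0^{q_*}\frac{(y^s)'}{D^s}\,\dd q+D^s_*-1-\log D^s_*-y^s_* .
\end{equation}
Applying \eqref{ibp} to $\theta\circ\Phi$ and noting that $\sum_s\lambda^sy^s(1)-\theta(\vc1)=\xi_h(\vc1)$, we get
\begin{equation}\label{A_new}
2A(\zeta,\Phi,\vc b)=\xi_h(\vc1)+\sum_s\lambda^sP^s+\int\theta\circ\Phi\,\dd\zeta .
\end{equation}

Next we enlarge the domain of $B$. A \textit{trial map} for $\zeta$ is a map $X\colon[0,q_*]\to[0,1)^\SSS$ with non-decreasing Lipschitz coordinates. For such a map, define
\begin{gather}
\Delta_X^s(q)\coloneqq1-\int X^s(q\vee u)\,\zeta(\dd u)=1-X^s_*+\int_q^{q_*}m\,(X^s)'\,\dd u>0,\label{Delta_new}\\
C^s(X)\coloneqq\frac{X^s(0)}{\Delta_X^s(0)}+\int_0^{q_*}\frac{(X^s)'}{\Delta^s_X}\,\dd q+\log\Delta^s_X(q_*),\label{C_def}\\
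2B(\zeta,X)\coloneqq\xi_h(\vc1)+\sum_s\lambda^sC^s(X)-\int\xi_h\circ X\,\dd\zeta .\label{B_new}
\end{gather}
The restriction of $\Phi$ to $[0,q_*]$ is a trial map exactly when \eqref{gap} holds. In that case, \eqref{ibp} with $r=1$ shows that $\Delta^s_\Phi=\Delta^s$ and that \eqref{B_new} agrees with \eqref{B_def}. The symbol $\inf B$ still refers to admissible pairs only.

\subsection{Three lemmas and the proof of the theorem}
Let $Q(z)\coloneqq\min\{q:m(q)\ge z\}\in[0,q_*]$ for $z\in(0,1]$, and define
\[
f(w)\coloneqq w-1-\log w,\qquad
E(\vc p,\vc q)\coloneqq\xi(\vc p)-\xi(\vc q)-(\vc p-\vc q)\cdot\nabla\xi(\vc q).
\]
We have $f\ge0$ on $(0,\infty)$. By Taylor's formula with integral remainder, \eqref{H3} implies $E\ge0$. Likewise \eqref{H3p} implies $E(\vc p,\vc q)>0$ for $\vc p\ne\vc q$, since the segment from $\vc q$ to $\vc p$ meets the origin at most once. None of the following lemmas assumes convexity.

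\begin{lemma}[Comparison identity]\label{comparison_lemma}
Let $X$ be a trial map, and set $w^s\coloneqq D^s\Delta^s_X$. Choose $\vc b$ so that $w^s(0)=1$ for all $s$; that is, $b^s=d^s(0)+1/\Delta^s_X(0)$. Then
\begin{equation}\label{comparison}
2A(\zeta,\Phi,\vc b)-2B(\zeta,X)
=\int E(X,\Phi)\,\dd\zeta-\sum_s\lambda^s\int_0^1\frac{f\big(w^s(Q(z))\big)}{z^2}\,\dd z .
\end{equation}
\end{lemma}

\begin{lemma}\label{multiplier_lemma}
The function $\vc b\mapsto A(\zeta,\Phi,\vc b)$ has a unique minimizer. For this $\vc b$, the map $\phi$ of \eqref{phi_def}, restricted to $[0,q_*]$, is a trial map, and $D^s\Delta^s_\phi\equiv1$ for all $s$.
\end{lemma}

\begin{lemma}\label{reparam_lemma}
For a trial map $X$, the value $B(\zeta,X)$ depends only on the measure $\zeta\circ X^{-1}$. Some admissible pair satisfying \eqref{gap} induces the same measure. In particular, $B(\zeta,X)\ge\inf B$.
\end{lemma}

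\begin{proof}[Proof of Theorem~\ref{main_thm}]
Let $\phi$ be as in Lemma~\ref{multiplier_lemma}. We claim that
\begin{equation}\label{chain}
\inf B\ \le\ B(\zeta,\phi)\ \le\ B(\zeta,\phi)+\frac12\int E(\phi,\Phi)\,\dd\zeta\ =\ \min_{\vc b}A(\zeta,\Phi,\vc b)\ \le\ B(\zeta,\Phi).
\end{equation}
The first inequality is Lemma~\ref{reparam_lemma}, and the second follows from \eqref{H3}. The equality is \eqref{comparison} with $X=\phi$ and the minimizing $\vc b$, for which $w^s\equiv1$. The last inequality is trivial if \eqref{gap} fails. Otherwise it follows from \eqref{comparison} with $X=\Phi$, because $E(\Phi,\Phi)=0$ and $f\ge0$.

Taking the infimum of \eqref{chain} over admissible pairs gives $\inf A=\inf B$. If $B(\zeta,\Phi)=\inf B$, then all terms in \eqref{chain} are equal, so $A(\zeta,\Phi,\vc b)=\inf A$ for the minimizing $\vc b$.

Conversely, assume \eqref{H3p} and suppose $A(\zeta,\Phi,\vc b)=\inf A$ for some $\vc b$. Then the first two inequalities in \eqref{chain} are equalities. Hence $\phi=\Phi$ holds $\zeta$-almost everywhere, and by continuity on all of $\Supp(\zeta)$. In particular $\Phi^s(q_*)=\phi^s(q_*)<1$, so $\Phi$ restricts to a trial map. Lemma~\ref{reparam_lemma} now gives $B(\zeta,\Phi)=B(\zeta,\phi)=\inf B$.
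\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{comparison_lemma}]
By the definitions, $E(X,\Phi)=\xi_h\circ X+\theta\circ\Phi-\sum_s\lambda^sX^sy^s$. In view of \eqref{A_new} and \eqref{B_new}, it suffices to show for each $s$ that
\begin{equation}\label{scalar}
G\coloneqq C^s(X)-P^s-\int X^sy^s\,\dd\zeta=\int_0^1\frac{f\big(w^s(Q(z))\big)}{z^2}\,\dd z .
\end{equation}
Write $x,y,\Delta,D,w$ for $X^s,y^s,\Delta^s_X,D^s,w^s$, and put $v\coloneqq\Delta y'-Dx'$. From $\Delta'=-mx'$ and $D'=my'$ we obtain
\begin{equation}\label{three}
\frac{x'}{\Delta}-\frac{y'}{D}=-\frac vw,\qquad v=(\Delta y-Dx)'+m\,(xy)',\qquad w'=mv .
\end{equation}
The first relation, together with \eqref{P_def} and \eqref{C_def}, gives
\[
G=\Big[\frac{x(0)}{\Delta(0)}-\frac{y(0)}{D(0)}+y_*-D_*-\int xy\,\dd\zeta\Big]+1+\log w_*-\int_0^{q_*}\frac vw\,\dd q .
\]
Now integrate the second relation, using \eqref{ibp}, $x_*=1-\Delta_*$, and $D(0)\Delta(0)=1$:
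\begin{align*}
\int_0^{q_*}v\,\dd q&=\Delta_*y_*-D_*x_*-\Delta(0)y(0)+D(0)x(0)+x_*y_*-\int xy\,\dd\zeta\\
&=\Big[\frac{x(0)}{\Delta(0)}-\frac{y(0)}{D(0)}+y_*-D_*-\int xy\,\dd\zeta\Big]+w_* .
\end{align*}
The two brackets are the same. Since $f'(w)=1-1/w$, it follows that
\[
G=\int_0^{q_*}f'(w)v\,\dd q-f(w_*)=\int_0^{q_*}(1-m)f'(w)v\,\dd q ,
\]
where the second step uses $f(w(0))=0$ and $(f\circ w)'=mf'(w)v$, from the third relation in \eqref{three}.

Where $m(q)>0$, we have $1-m(q)=m(q)\int_{m(q)}^1z^{-2}\,\dd z$. Where $m(q)=0$, we have $w(q)=w(0)=1$, and so $f'(w(q))=0$. Also, $m(q)<z$ if and only if $q<Q(z)$. Since $f'(w)v$ is bounded on $[0,q_*]$, Fubini's theorem applies and gives
\[
G=\int_0^1\frac1{z^2}\int_0^{Q(z)}mf'(w)v\,\dd q\,\dd z=\int_0^1\frac{f\big(w(Q(z))\big)}{z^2}\,\dd z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{multiplier_lemma}]
By \eqref{A_new}, we may minimize each $P^s$ separately over $b^s\in(d^s(0),\infty)$. Dropping the index $s$, we have $\partial P/\partial b=1-S(b)$, where
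\[
S(b)\coloneqq\frac{y(0)}{D(0)^2}+\int_0^{q_*}\frac{y'}{D^2}\,\dd q+\frac1{D_*}=\phi_*+\frac1{D_*} .
\]
The function $S$ is continuous and strictly decreasing, and it tends to $0$ as $b\to\infty$. Since $y(0)\ge0$ and $y'\ge D'$, we have $S(b)\ge1/D(0)$, which tends to $\infty$ as $b\searrow d(0)$. So $P$ has a unique minimizer, namely the solution of $S(b)=1$.

For this $b$, the function $\phi$ is nonnegative, non-decreasing, and Lipschitz, with $\phi_*=1-1/D_*<1$. Finally, $m\phi'=D'/D^2$, so \eqref{Delta_new} gives
\[
\Delta_\phi(q)=\frac1{D_*}+\int_q^{q_*}\frac{D'}{D^2}\,\dd u=\frac1{D(q)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{reparam_lemma}]
Let $\mu\coloneqq\zeta\circ X^{-1}$ and $\delta^s_\mu(\tau)\coloneqq1-\int(\tau\vee p^s)\,\mu(\dd\vc p)$. Because $X^s$ is non-decreasing, we have $\Delta^s_X=\delta^s_\mu\circ X^s$, and $\delta_\mu^s$ is constant on $[0,X^s(0)]$. The substitution $\tau=X^s(q)$ in \eqref{C_def} therefore gives
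\begin{equation}\label{C_law}
C^s(X)=\int_0^{X^s_*}\frac{\dd\tau}{\delta_\mu^s(\tau)}+\log(1-X^s_*).
\end{equation}
Here $X^s_*$ is the largest point in the support of the $s$-marginal of $\mu$. Since also $\int\xi_h\circ X\,\dd\zeta=\int\xi_h\,\dd\mu$, the first claim follows.

Let $\Gamma$ be the union of the range of $X$, the segment from $\vc0$ to $X(0)$, and the segment from $X_*$ to $\vc1$. This set is connected and totally ordered in the coordinatewise order. So $\ell(\vc p)\coloneqq\sum_s\lambda^sp^s$ is an increasing bijection from $\Gamma$ to $[0,1]$. Its inverse $\Psi$ has non-decreasing coordinates and satisfies $\sum_s\lambda^s\Psi^s(q)=q$, hence is Lipschitz. Thus $(\mu\circ\ell^{-1},\Psi)$ is an admissible pair, and it induces $\mu$ because $\mu(\Gamma)=1$. The largest point in the support of $\mu\circ\ell^{-1}$ is $\ell(X_*)$, where $\Psi$ equals $X_*\in[0,1)^\SSS$. So the pair satisfies \eqref{gap}.
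\end{proof}

This completes the proof of Theorem~\ref{main_thm}.

\section{Proof of minimizer identities}\label{identities_proof}

The identity \eqref{cs_identity} says that the gradient of $B$ vanishes. The obstacle is that $\Phi$ must remain monotone when it is perturbed, which \cite[Sec.~4.2]{bates-sohn22II} handles with local upward and downward perturbations. Among trial maps a single perturbation suffices, because the direction of steepest descent preserves monotonicity. For a trial map $X$, let
\[
Y^s_X(q)\coloneqq\frac{X^s(0)}{\Delta_X^s(0)^2}+\int_0^q\frac{(X^s)'}{(\Delta^s_X)^2}\,\dd u,\qquad q\in[0,q_*].
\]

\begin{lemma}\label{derivative_lemma}
Assume \eqref{H2}. Let $X$ be a trial map for $\zeta$, and let $g\colon[0,q_*]\to\R^\SSS$ be Lipschitz. For small $|\eps|$, define $B(\zeta,X+\eps g)$ by \eqref{Delta_new}--\eqref{B_new}. Then
\[
\frac{\dd}{\dd\eps}B(\zeta,X+\eps g)\Big|_{\eps=0}=\sum_s\frac{\lambda^s}2\int\big(Y^s_X-h_s^2-\xi^s\circ X\big)g^s\,\dd\zeta .
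\]
\end{lemma}

\begin{proof}
Only the derivative of $C^s$ needs to be computed. Drop the indices, and let $\eta(q)\coloneqq\int g(q\vee u)\,\zeta(\dd u)$. The perturbation replaces $\Delta$ with $\Delta-\eps\eta$, which stays bounded away from zero. So we may differentiate under the integral in \eqref{C_def}, obtaining
\[
\Big[\frac{g(0)}{\Delta(0)}+\int_0^{q_*}\frac{g'}{\Delta}\,\dd q-\frac{\eta_*}{\Delta_*}\Big]+\Big[Y(0)\eta(0)+\int_0^{q_*}Y'\eta\,\dd q\Big].
\]
We have $\eta_*=g_*$, $\eta'=mg'$, and $(1/\Delta)'=mY'$. After integration by parts, the first bracket is $-\int_0^{q_*}mY'g\,\dd q$ and the second is $Y_*g_*-\int_0^{q_*}mYg'\,\dd q$. By \eqref{ibp}, their sum is $\int Yg\,\dd\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cs_min_thm}]
Let $(\zeta,\Phi)$ be a minimizer of $B$. It satisfies \eqref{gap}, since $\inf B<\infty$. Take $g^s\coloneqq y^s-Y^s_\Phi$ on $[0,q_*]$. For small $\eps>0$, the function $\Phi^s+\eps g^s$ starts at $\eps y^s(0)\ge0$, ends below $1$, and has derivative
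\[
\Big(1-\frac{\eps}{(\Delta^s)^2}\Big)(\Phi^s)'+\eps(y^s)'\ge0 .
\]
So $\Phi+\eps g$ is a trial map, and $B(\zeta,\Phi+\eps g)\ge B(\zeta,\Phi)$ by Lemma~\ref{reparam_lemma}. Lemma~\ref{derivative_lemma} then gives $-\sum_s\lambda^s\int(g^s)^2\,\dd\zeta\ge0$. As $g$ is continuous, it vanishes on $\Supp(\zeta)$, which is \eqref{cs_identity}.

For existence, let $M\coloneqq\max_s(h_s^2+\xi^s(\vc1))$ and $\bar q\coloneqq M/(1+M)$. Every trial map has $\Delta^s_X\le1-X^s$, and therefore $Y^s_X\ge X^s/(1-X^s)$. Thus $Y^s_X\ge M$ wherever $X^s\ge\bar q$. Given an admissible pair satisfying \eqref{gap}, consider the trial maps
\[
X^s_\eps\coloneqq\Phi^s-\eps(\Phi^s-\bar q)_+,\qquad\eps\in[0,1].
\]
We have $X^s_\eps\ge\bar q$ wherever $\Phi^s>\bar q$, so Lemma~\ref{derivative_lemma} shows that $B(\zeta,X_\eps)$ is non-increasing in $\eps$. Applying Lemma~\ref{reparam_lemma} to $X_1$, we conclude that $B$ has a minimizing sequence of admissible pairs $(\zeta_n,\Phi_n)$ whose induced measures $\mu_n$ are supported in $[0,\bar q]^\SSS$.

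The maps $\Phi_n$ are uniformly Lipschitz. So along a subsequence, $\zeta_n\to\zeta$ weakly and $\Phi_n\to\Phi$ uniformly. The limit is admissible, and $\mu_n\to\mu\coloneqq\zeta\circ\Phi^{-1}$ weakly. Hence $\mu$ is supported in $[0,\bar q]^\SSS$, and \eqref{gap} holds. For all of these measures we may replace $X^s_*$ by $\bar q$ in \eqref{C_law}, because $\delta^s(\tau)=1-\tau$ for $\tau\ge X^s_*$. On $[0,\bar q]$ we have $\delta^s_{\mu_n}\ge1-\bar q$ and $\delta^s_{\mu_n}\to\delta^s_\mu$ pointwise. By bounded convergence, $B(\zeta,\Phi)=\lim_nB(\zeta_n,\Phi_n)=\inf B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parisi_min_thm}]
If $(\zeta,\Phi,\vc b)$ minimizes $A$, then $\vc b$ is the vector from Lemma~\ref{multiplier_lemma}, so $\phi^s+1/D^s$ equals $1$ at $q_*$. This function is constant on $[q_*,1]$, where $m=1$, and hence $\phi^s(1)=1-1/b^s$. Under \eqref{H3}, applying \eqref{chain} to the minimizer from Theorem~\ref{cs_min_thm} gives a minimizer of $A$. The assertion under \eqref{H3p} was obtained in the proof of Theorem~\ref{main_thm}.
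\end{proof}

\begin{thebibliography}{99}

\bibitem{bates-sohn22II}
E.~Bates and Y.~Sohn.
Crisanti--Sommers formula and simultaneous symmetry breaking in multi-species spherical spin glasses.
\textit{Comm. Math. Phys.} 394 (2022), 1101--1152. arXiv:2109.14791.

\bibitem{bates-sohn22I}
E.~Bates and Y.~Sohn.
Free energy in multi-species mixed $p$-spin spherical models.
\textit{Electron. J. Probab.} 27 (2022), no.~52, 1--75.

\bibitem{chen-issa-mourrat26}
H.-B.~Chen, V.~Issa, and J.-C.~Mourrat.
The convex structure of the Crisanti--Sommers formula for multi-species spin glasses.
arXiv:2612.07384 (2026).

\bibitem{chen-mourrat24}
H.-B.~Chen and J.-C.~Mourrat.
Simultaneous replica-symmetry breaking for vector spin glasses.
arXiv:2411.14105 (2024).

\bibitem{chen-mourrat26}
H.-B.~Chen and J.-C.~Mourrat.
Free energy of non-convex multi-species spherical spin glasses.
arXiv:2609.32710 (2026).

\bibitem{chen13}
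W.-K.~Chen.
The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models.
\textit{Electron. J. Probab.} 18 (2013), no.~94.

\bibitem{crisanti-sommers92}
A.~Crisanti and H.-J.~Sommers.
The spherical $p$-spin interaction spin glass model: the statics.
\textit{Z. Phys. B} 87 (1992), 341--354.

\bibitem{ko19}
J.~Ko.
The Crisanti--Sommers formula for spherical spin glasses with vector spins.
arXiv:1911.04355 (2019).

\bibitem{singer79}
I.~Singer.
A Fenchel--Rockafellar type duality theorem for maximization.
\textit{Bull. Austral. Math. Soc.} 20 (1979), 193--198.

\bibitem{talagrand06}
M.~Talagrand.
Free energy of the spherical mean field model.
\textit{Probab. Theory Related Fields} 134 (2006), 339--382.

\bibitem{toland78}
J.~F.~Toland.
Duality in nonconvex optimization.
\textit{J. Math. Anal. Appl.} 66 (1978), 399--415.

\end{thebibliography}

\end{document}
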